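# Transportation cost-information inequality for the stochastic wave equation with superlinear drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove Talagrand's $T_2$ inequality, for the uniform norm on bounded space-time domains, for the one-dimensional wave equation with additive space-time white noise and a defocusing drift of power type with exponent $1<p\le3$. This includes the cubic equation. The law also satisfies a Gaussian isoperimetric inequality for the norm $\sup_t\|\cdot\|_{L^2}$. For this second norm, we prove both inequalities in dimension three as well, for Riesz noise and $p$ in an explicit range near $1$. The proof uses the scaling of the equation in place of the usual coupling argument.

**Keywords:** Stochastic wave equation; Transportation cost-information inequality; Isoperimetric inequality; Scaling.

**MSC:** 60H15; 60E15; 35L71.

## 1. Introduction

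This paper concerns Talagrand's inequality for the stochastic wave equation
$$
\begin{cases}
\left(\partial_t^2-\Delta\right)u(t,x)=b(u(t,x))+\dot F(t,x),\\
u(0,x)=\nu_1(x),\qquad \partial_tu(0,x)=\nu_2(x),
\end{cases}
\qquad t\ge0,\ x\in\mathbb R^d,\tag{1.1}
$$
when $b$ grows faster than linearly. The main example is $b(u)=-u^3$, with $d=1$ and space-time white noise $\dot F$.

For Lipschitz $b$, solutions were constructed by Walsh [29] when $d=1$ and by Dalang [10] when $d\le3$. For superlinear coefficients, see [9, 23]. Lemma 3.1 contains the existence theory needed here.

We recall the inequalities in question. For probability measures $\mu,\mathbb Q$ on a separable normed space, let
$$
W_2(\mathbb Q,\mu)^2=\inf_\pi\int\|x-y\|^2\,\pi(dx,dy),\qquad
\mathbf H(\mathbb Q|\mu)=\int\log\frac{d\mathbb Q}{d\mu}\,d\mathbb Q .
$$
The infimum runs over couplings, and $\mathbf H=\infty$ unless $\mathbb Q\ll\mu$.

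**Definition 1.1.** The measure $\mu$ satisfies $\mathbf T_2(C)$ if $W_2(\mathbb Q,\mu)^2\le2C\,\mathbf H(\mathbb Q|\mu)$ for every $\mathbb Q$.

We write $A^r$ for the open $r$-neighbourhood of a set $A$, and
$$
\mu^+(A)=\liminf_{r\downarrow0}\frac{\mu(A^r)-\mu(A)}r,\qquad
|\nabla f|(x)=\limsup_{y\to x}\frac{|f(y)-f(x)|}{\|y-x\|}.
$$

Talagrand [28] proved $\mathbf T_2$ for Gaussian measures, and Djellout, Guillin and Wu [11] proved it for diffusions. Parabolic equations with dissipative or Lipschitz drift were treated by Wu and Zhang [30], Khoshnevisan and Sarantsev [17], and Shang and Zhang [26]; see [20] for the whole line. Our starting point is the theorem of Y. Li and X. Wang [21], which gives $\mathbf T_2$ in the uniform norm for (1.1) with $d=3$ and Lipschitz $b$.

These results rest on a global stability estimate for the solution as a function of the forcing. Without such an estimate, the known conclusions are weaker. R. Li and X. Wang [19] obtain $\mathbf T_2$ for monotone equations, but only $\mathbf T_1$ for locally monotone ones. The contraction arguments for nonlinear Gaussian functionals in [2, 14, 25] give costs of order less than two.

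A drift such as $-u^3$ stabilizes the heat equation, but it does not stabilize the wave equation. Near a spatially constant solution of amplitude $A$, the linearized cubic wave equation has solutions growing like $e^{cAt}$, by parametric resonance [15]. So the stability estimate used in [21] is unavailable. To our knowledge, $\mathbf T_2$ on path space was not known for any wave equation with a superlinear power drift.

We prove it by a different mechanism. Conditionally on an event of probability $e^{-N}$, the noise acquires a drift of squared norm about $N$, and the regular part of the solution has energy $O(N)$. The scaling $u\mapsto\ell^{2/(p-1)}u(\ell t,\ell x)$ changes the size of the forcing, and hence changes log-probabilities at a rate of order $N$. However unstable the solution is, scaling moves it in $L^2$ at speed only $O(\sqrt N)$. The ratio of these rates gives the Gaussian isoperimetric profile.

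There are two obstacles: the paths are not differentiable, and noises of different intensities have mutually singular laws. We overcome them with a finite difference of the scaling and an adapted control of cost $o(N)$. The use of a control on the unstable low frequencies is borrowed from ergodic theory, as in Hairer and Mattingly [16].

Section 2 gives the hypotheses and results. Section 3 contains the proofs.

## 2. Framework and main results

### 2.1. Framework

Put $\langle r\rangle=(1+r^2)^{1/2}$. Throughout, $\nu_1\in\mathcal C^2(\mathbb R^d)$, $\nu_2\in\mathcal C^1(\mathbb R^d)$, and
$$
B:=-b=B_0+g,\qquad B_0(r)=\lambda r\langle r\rangle^{p-1},\qquad\lambda>0,\quad p>1 .
$$

**Hypothesis (H).** One of the following holds.

- **(H.1)** $d=1$, $\dot F$ is space-time white noise, and $p\le3$. The function $g$ is $\mathcal C^1$, and $g'$ is bounded and Lipschitz. In this case we set $\beta=1$.
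- **(H.2)** $d=3$, and $\dot F$ is centred Gaussian, white in time, with spatial covariance $|x-y|^{-\beta}$, $0<\beta<2$. Moreover $g=0$, and $\vartheta:=\frac{p-1}{p+1}$ satisfies
$$
(8-2\beta)\vartheta<1,\qquad 2\beta(9-2\beta)\vartheta<2-\beta.\tag{2.1}
$$

Hypothesis (H.1) includes $b(r)=-|r|^{p-1}r$ for $2\le p\le3$. After adding a constant to $u$, it also includes every cubic polynomial with negative leading coefficient. Condition (2.1) allows an interval of exponents for every $\beta$; for $\beta=1/2$ it reads $p<4/3$. It always implies $\vartheta<1/6$, that is, $p<7/5$.

Let $\mathcal H=L^2(\mathbb R)$ under (H.1), and $\mathcal H=\dot H^{(3-\beta)/2}(\mathbb R^3)\subset L^{6/\beta}$ under (H.2). We normalize the norm so that $F$ is a cylindrical Wiener process on $\mathcal H$. We use its completed natural filtration and put $\mathbb H=L^2(\mathbb R_+;\mathcal H)$.

Let $\Box=\partial_t^2-\Delta$, and let $Gf$ be the solution of $\Box v=f$ with zero initial data. The operator $G$ is convolution with a positive measure carried by the forward light cone. All functions are extended by zero to $t<0$.

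The spectral measure of the noise is $c|\omega|^{\beta-d}d\omega$. By Plancherel's formula, the Gaussian field $z=G\dot F$ satisfies
$$\mathbb E|z(X)-z(X')|^2\le C|X-X'|^{2-\beta}$$
on bounded space-time sets. Hence $z$ is locally $\alpha$-Hölder for every $\alpha<1-\beta/2$, and $G$ maps $\mathbb H$ continuously into $\mathcal C^\alpha_{\rm loc}$.

Let $w$ be the free wave with data $(\nu_1,\nu_2)$. It is $\mathcal C^2$ if $d=1$ and $\mathcal C^1$ if $d=3$. Equation (1.1) means
$$
u=w+z-GB(u).\tag{2.2}
$$

### 2.2. Main results

Fix $T,R>0$ and let $D=[0,T]\times\{|x|\le R\}$. Let $\mathbb P_\nu$ be the law of $u$ on $\mathcal C(D)$. For a space-time set $O$, put
$$
\|f\|_{q,O}=\sup_t\|(\mathbf 1_Of)(t,\cdot)\|_{L^q(\mathbb R^d)} .
$$
Thus $\|\cdot\|_{\infty,D}$ is the uniform norm. Constants may depend on $T,R,b,\beta$ and the initial data.

**Theorem 2.1.** *Under (H.1), $\mathbb P_\nu$ satisfies $\mathbf T_2(C)$ for the uniform norm on $\mathcal C(D)$, for some $C<\infty$. Under (H.1) or (H.2), it satisfies $\mathbf T_2(C)$ for the norm $\|\cdot\|_{2,D}$.*

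**Theorem 2.2.** *There is $c>0$ such that the following holds for every Borel set $A\subset\mathcal C(D)$ with $m:=\min\{\mathbb P_\nu(A),1-\mathbb P_\nu(A)\}>0$.*

*(a) Under (H.1) or (H.2), for the norm $\|\cdot\|_{2,D}$,*
$$\mathbb P_\nu^+(A)\ge c\,m\sqrt{\log(1/m)} .$$

*(b) Under (H.1), for the uniform norm, $\mathbb P_\nu^+(A)\ge c\,m$.*

Gaussian isoperimetry implies the logarithmic Sobolev inequality [5], and $\mathbf T_2$ tensorizes and implies Gaussian concentration [18]. This gives the following consequences.

**Corollary 2.3.** *(a) Under (H), every bounded function $f$ that is Lipschitz for $\|\cdot\|_{2,D}$ satisfies*
$$\operatorname{Ent}_{\mathbb P_\nu}(f^2)\le C\int|\nabla f|^2\,d\mathbb P_\nu .$$

*(b) Under (H.1), let $u_1,\dots,u_n$ be independent solutions, and let $f$ be $1$-Lipschitz for the norm $(\sum_i\|u_i\|_{\infty,D}^2)^{1/2}$. Then, with $C$ independent of $n$,*
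$$
\mathbb P\big(f(u_1,\dots,u_n)-\mathbb Ef(u_1,\dots,u_n)>r\big)\le e^{-r^2/(2C)},\qquad r\ge0 .
$$

**Remark 2.4.** We do not claim that the constants are uniform in $R$. The cubic equation in dimension three is not covered.

## 3. The proof

Let $L=T+R$ and $\Gamma_j=\{t\ge0,\ t+|x|\le jL\}$. Put $\Gamma=\Gamma_1\supset D$. We abbreviate $\|f\|_q=\|f\|_{q,\Gamma}$ and write $\partial$ for the space-time gradient. The symbol $\lesssim$ means inequality up to a constant.

### 3.1. Two lemmas

The first lemma is deterministic. Its energy argument follows Burq and Tzvetkov [7].

**Lemma 3.1.** *For $z\in\mathcal C(\Gamma_j)$, equation (2.2) has a unique solution $u=\Phi(z)\in\mathcal C(\Gamma_j)$. The map $\Phi$ is Lipschitz on bounded sets and differentiable. Its derivative $Y=\Phi'(z)\zeta$ is the unique solution of*
$$
Y+G(VY)=\zeta,\qquad V:=B'(u).\tag{3.1}
$$
*If $z=y+Gh$ with $|y|\le M$ and $h\in\mathbb H$, then $v=u-w-y$ satisfies*
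$$
\|\partial v\|_{2,\Gamma_j}^2+\|v\|_{p+1,\Gamma_j}^{p+1}\le C_M\big(1+\|h\|_{\mathbb H}^2\big).\tag{3.2}
$$

*Proof.* A contraction argument gives a unique local solution, which continues as long as it stays bounded. The function $v=G(h-B(u))$ has finite energy and zero initial data, and
$$\Box v+B_0(v)=h+B_0(v)-B(v+w+y).$$
Let $P(r)=\lambda\langle r\rangle^{p+1}/(p+1)$, so that $P'=B_0$. Since $p\le3$,
$$|B_0(v)-B(v+w+y)|\le C_MP(v)^{1/2}.$$
Let $e(t)$ be the integral of $\frac12|\partial v|^2+P(v)$ over the section of $\Gamma_j$ at time $t$. The energy inequality on the cone gives
$$e(t)\le C+\|h\|^2_{L^2(\Gamma_j)}+C_M\int_0^te(s)\,ds .$$
This proves (3.2) on the interval of existence.

Now take $y=z$ and $h=0$, so that $v=-GB(u)$. If $d=1$, then $|v|\le\frac12\|B(u)\|_{L^1}\le C_M$.

If $d=3$, extend $v$ to all $x$ as $-G(\mathbf 1_{\Gamma_j}B(u))$. On each section, (3.2) and Sobolev's inequality give
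$$\|B(u)\|_{L^2}\lesssim\|\langle u\rangle^{p-1}\|_{L^3}\|u\|_{L^6}\le C_M(1+\|v(t)\|_{H^1(\mathbb R^3)}).$$
So Gronwall's lemma bounds $\|v(t)\|_{H^1}$. Moreover $|B(u)|\le C_M(1+v^2)$, and the integral of $v(t)^2$ over a sphere of radius $r$ is at most $r\|v(t)\|_{H^1}^2$. Kirchhoff's formula now gives $|v|\le C_M$.

Thus the solution is global, and $\Phi$ is bounded on bounded sets. The remaining assertions follow from Gronwall's lemma, since $B$ is $\mathcal C^1$. ∎

The second lemma is an auxiliary criterion for $\mathbf T_2$. It uses truncation of the density, as in Cattiaux and Guillin [8], and the known transport-variance inequality (see [22] and its references). We prove both steps.

**Lemma 3.2.** *A probability measure $\mu$ on a separable Banach space satisfies $\mathbf T_2$ if there are $c,C>0$ such that, for all Borel sets $A$ and all $s\ge1$,*
$$
\mu^+(A)\ge c\min\{\mu(A),1-\mu(A)\},\tag{3.3}
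$$
$$
\mu\big(A^{C\sqrt s}\big)\ge\min\{1/4,\ e^s\mu(A)\}.\tag{3.4}
$$

*Proof.* **Step 1.** By Cheeger's argument [4], (3.3) gives $\operatorname{Var}_\mu f\le C_P\int|\nabla f|^2d\mu$ for bounded Lipschitz $f$. For such $f$, put
$$Q_tf(x)=\inf_y\{f(y)+\|x-y\|^2/(2t)\},\qquad Q_0f=f.$$
This function is Lipschitz in $(t,x)$ and satisfies $\frac{d^+}{dt}Q_tf\le-\frac12|\nabla Q_tf|^2$ for $t>0$ [1, Section 3].

For a probability density $\varrho\in L^2(\mu)$, let $y(t)=\int Q_1f\,\varrho\,d\mu-\int Q_tf\,d\mu$. Suppose $y(0)>0$. The function $y$ is nondecreasing, and $Q_1f\le Q_tf$ for $t\le1$. Hence, for almost every $t\le 1$,
$$
y(t)^2\le\operatorname{Var}_\mu(\varrho)\operatorname{Var}_\mu(Q_tf)\le2C_P\operatorname{Var}_\mu(\varrho)\,y'(t).
$$
Integrating $y'/y^2$ gives $y(0)\le2C_P\operatorname{Var}_\mu(\varrho)$. By Kantorovich duality,
$$
W_2(\varrho\mu,\mu)^2\le4C_P\operatorname{Var}_\mu(\varrho).\tag{3.5}
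$$

**Step 2.** Let $\mathbb Q=\varrho\mu$ have finite entropy $H=\int\varphi(\varrho)d\mu$, where $\varphi(x)=x\log x-x+1$. For $j\ge2$, let $\mathbb Q_j$ be the restriction of $\mathbb Q$ to $\{e^j<\varrho\le e^{j+1}\}$, and let $m_j$ be its mass. Then $\sum jm_j\le2H$.

Put $c_j=e^{-j}+4m_j$ and $r_j=C\sqrt{2j+1}$. By (3.4),
$$
c_j\mu(A^{r_j})\ge\min\{m_j,e^{j+1}\mu(A)\}\ge\mathbb Q_j(A)\qquad\text{for every }A.
$$
By Strassen's theorem [27], this condition allows $\mathbb Q_j$ to be moved, by displacements of at most $r_j$, to a measure $\varrho_j\mu$ with $\varrho_j\le c_j$. (To equalize the total masses, add to $\mathbb Q_j$ an auxiliary atom that may be sent anywhere.)

Let $\bar\varrho=\varrho\mathbf 1_{\{\varrho\le e^2\}}+\sum\varrho_j$. Then
$$W_2(\mathbb Q,\bar\varrho\mu)^2\le\sum r_j^2m_j\lesssim H.$$
We also have $\sum\varrho_j\le5$, $\int\sum\varrho_j\,d\mu\le H$, and $(x\mathbf 1_{\{x\le e^2\}}-1)^2\lesssim\varphi(x)$. Therefore $\operatorname{Var}_\mu(\bar\varrho)\lesssim H$. Now apply (3.5) and the triangle inequality. ∎

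### 3.2. Dilations and integration by parts

Under (H.1), set $\alpha=7/15$. Under (H.2), use (2.1) to choose $\alpha\in(0,1-\beta/2)$ with
$$
(9-2\beta)\vartheta<\frac{\alpha}{2(1-\alpha)}.\tag{3.6}
$$
Let $\mathbb B=\mathcal C^\alpha(\Gamma_3)$, and fix $M$ with $\mathbb P(\|z\|_{\mathbb B}\le M)\ge1/2$. For $N\ge1$, define a norm on $\mathbb B$ by
$$
|z|_N=\inf\Big\{\max\Big(\frac{\|y\|_{\mathbb B}}M,\frac{\|h\|_{\mathbb H}}{\sqrt{8N}}\Big):\ z=y+Gh\Big\}.
$$
Then $|z|_N\le\|z\|_{\mathbb B}/M$. Borell's inequality [6] says that enlarging a set of Gaussian measure at least $1/2$ by a Cameron–Martin ball of radius $r$ leaves out mass at most $e^{-r^2/2}$. Thus
$$
\mathbb P(|z|_N>1)\le e^{-4N}.\tag{3.7}
$$
We call $z$ *good* if $|z|_N\le3$.

Until Section 3.5, $N$ is large, and constants do not depend on it. Define $\varepsilon$ by
$$\varepsilon^{\alpha}=\varepsilon\sqrt N,$$
and set
$$\kappa=\frac2{p-1},\qquad\gamma=\frac{3-\beta}2,\qquad a=\kappa+\gamma.$$
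For a function of $X=(t,x)$, put
$$
f^\pm(X)=f(e^{\pm\varepsilon}X),\qquad f_\pm=e^{\pm\kappa\varepsilon}f^\pm,\qquad Uf=e^{-\gamma\varepsilon}f^+,
$$
$$
Sf=\frac{f_+-f_-}{2\varepsilon},\qquad\mathcal A=\frac{U-U^{-1}}{2\varepsilon}.
$$
The operator $S$ comes from the scaling of the equation, and $\mathcal A$ from that of the noise.

The next lemma is Bismut's integration by parts [3], combined with a rotation of the noise as in [12].

**Lemma 3.3.** *Let $j$ be a predictable $\mathcal H$-valued process with $\|j\|_{\mathbb H}$ bounded, and let $\zeta=\mathcal Az+Gj$. For every bounded, measurable, Lipschitz function $\Xi$ on $\mathbb B$,*
$$
\mathbb E\Big[\Xi(z)\int\langle j,dF\rangle\Big]\le\mathbb E\Big[\limsup_{s\downarrow0}\frac{|\Xi(z+s\zeta)-\Xi(z)|}s\Big].
$$

*Proof.* Since $G(f^\pm)=e^{\mp2\varepsilon}(Gf)^\pm$, we have $UGh=G(e^{(1+\beta)\varepsilon/2}h^+)$. The map $h\mapsto e^{(1+\beta)\varepsilon/2}h^+$ is unitary on $\mathbb H$. So $U$ preserves the law of $z$, and $\mathcal A$ corresponds to a bounded skew-adjoint operator on $\mathbb H$. In particular,
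$$
(\mathbb E\|\mathcal A^nz\|_{\mathbb B}^2)^{1/2}\le C\varepsilon^{-n},\qquad\|\mathcal A^nGh\|_{\mathbb B}\le C\varepsilon^{-n}\|h\|_{\mathbb H}.
$$
Hence the power series $e^{s\mathcal A}z$ converges. It is Gaussian with the same covariance as $z$.

Let
$$z_s=e^{s\mathcal A}(z+sGj),\qquad \mathcal E_s=\exp\Big(-s\int\langle j,dF\rangle-\frac{s^2}2\|j\|_{\mathbb H}^2\Big).$$
By Girsanov's theorem, $z_s$ under $\mathcal E_s\mathbb P$ has the law of $z$. Therefore
$$
\mathbb E[\Xi(z)(1-\mathcal E_s)]=\mathbb E[(\Xi(z_s)-\Xi(z))\mathcal E_s].
$$
In $L^2(\mathbb P)$ we have $(1-\mathcal E_s)/s\to\int\langle j,dF\rangle$ and $\|z_s-z-s\zeta\|_{\mathbb B}=O(s^2)$. Divide by $s$ and apply Fatou's lemma, using the majorant $\operatorname{Lip}(\Xi)\|\zeta\|_{\mathbb B}$. ∎

### 3.3. A direction in which the solution moves slowly

This is the main step.

**Proposition 3.4.** *There is $c_0>0$ such that, for large $N$, one can assign to each $z\in\mathbb B$ and $\bar h\in\mathbb H$ an element $k\in\mathbb H$ with the following properties. The value $k(t)$ is a measurable function of $z$ and $\bar h$ up to time $t$. If $z$ is good and $\|\bar h\|_{\mathbb H}^2\le4N$, then*
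$$
\|k\|_{\mathbb H}\lesssim N^{1/2-c_0}Z,\qquad Z:=1+\|z-G\bar h\|_{\mathbb B},\tag{3.8}
$$
*and the function $Y=\Phi'(z)\big(\mathcal Az+G(a\bar h+k)\big)$ on $\Gamma$ satisfies*
$$
\|Y\|_2\lesssim\sqrt N,\qquad\text{and, under (H.1),}\qquad\|Y\|_\infty\lesssim N.\tag{3.9}
$$

*Proof.* The definitions below make sense for all $z$ and $\bar h$. In the estimates we assume that $z$ is good and $\|\bar h\|^2_{\mathbb H}\le4N$. In particular, $Z\lesssim\sqrt N$.

**Step 1: first estimates.** Write $z=y+Gh_0$ with $\|y\|_{\mathbb B}\lesssim1$ and $\|h_0\|_{\mathbb H}\lesssim\sqrt N$. Let $u=\Phi(z)=w+y+v$ and $\xi_\pm=u_\pm-u$. Integration along dilations gives
$$
\|f^\pm-f\|_{q,\Gamma_2}\lesssim\varepsilon\|\partial f\|_{q,\Gamma_3},\qquad\|f^--f\|_q\lesssim\varepsilon\|\partial f\|_q .\tag{3.10}
$$
Together with (3.2) and the Hölder bound on $y$, this yields
$$
\|u\|_{p+1,\Gamma_3}\lesssim N^{\frac1{p+1}},\qquad\|\xi_\pm\|_2\lesssim\varepsilon^\alpha,\qquad\|Su\|_2\lesssim\sqrt N.\tag{3.11}
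$$

Define
$$\eta=Sz-\mathcal Az-az,\qquad\theta=Sw+a(z-G\bar h).$$
In $Sz-\mathcal Az$, the coefficients of $z^+$ and $z^-$ are both $a/2+O(\varepsilon)$. Let $q=2$ under (H.1) and $q=3$ under (H.2). The energy estimate in $\mathcal H$ and the embedding $\mathcal H\subset L^q_{\rm loc}$ give $\|\partial Gh_0\|_{q,\Gamma_3}\lesssim\sqrt N$. Hence
$$
\|z_\pm-z\|_q+\|\eta\|_q\lesssim\varepsilon^\alpha,\qquad\|\eta\|_\infty\lesssim\sqrt N,\qquad\|\theta\|_\infty\lesssim Z.\tag{3.12}
$$
Under (H.1) we also have $\|\theta\|_{\mathcal C^\alpha(\Gamma)}\lesssim Z$, because $w$ is $\mathcal C^2$.

**Step 2: construction.** Since $\kappa+2=p\kappa$, rescaling (2.2) gives
$$
u_\pm=w_\pm+z_\pm-G\big(e^{\pm p\kappa\varepsilon}B(u^\pm)\big).\tag{3.13}
$$
We have $rB_0'(r)-pB_0(r)=-\lambda(p-1)r\langle r\rangle^{p-3}$. Differentiating $s\mapsto e^{-ps}B(e^sr)$ therefore shows that
$$
|e^{\pm p\kappa\varepsilon}B(u^\pm)-B(u_\pm)|\lesssim
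\begin{cases}\varepsilon\langle u^\pm\rangle&\text{under (H.1)},\\ \varepsilon&\text{under (H.2)}.\end{cases}\tag{3.14}
$$
Subtract the two equations (3.13). With $V=B'(u)$, we get
$$
Su+G(VSu)=\mathcal Az+aG\bar h+\theta+\eta-G(\mathcal R_0+\mathcal R_1),\tag{3.15}
$$
where
$$
\mathcal R_1=\frac{B(u_+)-B(u_-)-V(u_+-u_-)}{2\varepsilon}.
$$
By (3.14), $|\mathcal R_0|\lesssim\langle u^+\rangle+\langle u^-\rangle$ under (H.1), and $|\mathcal R_0|\lesssim1$ under (H.2).

Fix a smooth probability density $\rho$ supported in $\{1\le t\le2,\ |x|\le1\}$, and let $\rho_\delta(X)=\delta^{-d-1}\rho(X/\delta)$. On $\Gamma$, the convolution $\rho_\delta*f$ depends only on $f|_\Gamma$, and it has a time delay of at least $\delta$. Make the following choices:

- Under (H.1), $\delta=N^{-2/3}$, $\sigma=N^{-1/5}$, $k_0=(\Box\rho_\sigma)*\theta$, and $\pi=\eta+\theta-\rho_\sigma*\theta$.
- Under (H.2), $\delta=N^{-2\vartheta}$, $k_0=0$, and $\pi=\eta+\theta$.

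In both cases $\theta+\eta=Gk_0+\pi$, $\|\pi\|_\infty\lesssim\sqrt N$, and $\varepsilon/\delta\to0$ as $N\to\infty$.

Put
$$\mathcal Kf=Gf-\rho_\delta*Gf,\qquad J=\mathcal R_0+\mathcal R_1+V\pi .$$
Define $\psi$ on $\Gamma$ by a linear Volterra equation, and then define $k$:
$$
\psi=\mathcal K(J-V\psi),\qquad k=k_0-\rho_\delta*\big(\mathbf 1_\Gamma(J-V\psi)\big).\tag{3.16}
$$
Under (H.1), set $k=0$ outside $\Gamma$. Under (H.2), use this formula for $t\le L$ and set $k=0$ afterwards.

By (3.16), $\psi+G(V\psi)=GJ+G(k-k_0)$ on $\Gamma$. Combining this with (3.15), we see that $Su-\pi+\psi$ solves (3.1) with $\zeta=\mathcal Az+G(a\bar h+k)$. Thus
$$
Y=Su-\pi+\psi.\tag{3.17}
$$

The values $J(t)$ and $\psi(t)$ depend on $z$ and $\bar h$ only up to time $e^\varepsilon t$. For large $N$ we have $e^\varepsilon(t-\delta)\le t$ for all $t\le L$. The delay therefore makes $k$ nonanticipating.

We shall use the estimates
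$$
\|\partial Gf(t)\|_{L^q}+\delta^{-1}\|\mathcal Kf(t)\|_{L^q}\lesssim\int_0^t\|f(s)\|_{L^q}\,ds.\tag{3.18}
$$
The bound on $\partial Gf$ holds for $q=2$ by the energy inequality. When $d=1$ it holds for all $q\in[1,\infty]$, by d'Alembert's formula. The bound on $\mathcal Kf$ follows by integrating $\partial Gf$ along segments of length $O(\delta)$. Both apply on sections of $\Gamma$, by extending $f$ by zero.

**Step 3: estimates under (H.1).** Here $\varepsilon=N^{-15/16}$ and $\varepsilon^\alpha=N^{-7/16}$. By (3.2) and the Cauchy–Schwarz inequality, the spatial derivative of $|v|^{(p+3)/2}$ has $L^1$ norm $O(N)$ on each section of $\Gamma_3$. So $\|u\|_{\infty,\Gamma_2}\lesssim N^{2/(p+3)}$. Since $p\le3$,
$$
\|V\|_\infty\lesssim\delta^{-1},\qquad\|V\|_2\lesssim\sqrt N,\qquad\|B_0''(u)\|_\infty\lesssim N^{1/3}.
$$
Apply $\|f\|_{L^\infty}^2\lesssim\|f\|_{L^2}\|f\|_{H^1}$ to $v^\pm-v$ on the sections of $\Gamma_2$ with $t\le L$. This gives
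$$
\|\xi_\pm\|_\infty\lesssim(\varepsilon N)^{1/2}=N^{1/32},\qquad\|Su\|_\infty\lesssim N^{31/32}.\tag{3.19}
$$

Write $J=J_1+J_2$ with $J_1=\mathcal R_1$ and $J_2=\mathcal R_0+V\pi$. Let $\psi=\psi_1+\psi_2$ be the corresponding decomposition in (3.16). Since $\delta\|V\|_\infty\lesssim1$, (3.18) and Gronwall's lemma give
$$
\|\psi_i\|_q\lesssim\|\mathcal KJ_i\|_q,\qquad1\le q\le\infty.\tag{3.20}
$$

*The terms $k_0$ and $J_2$.* We have $\|k_0\|_\infty\lesssim\sigma^{-2}Z=N^{2/5}Z$. The function $\theta-\rho_\sigma*\theta$ is $O(Z)$ for $t\le2\sigma$ and $O(\sigma^\alpha Z)$ afterwards. Since $\alpha<1/2$,
$$
\|J_2\|_{L^2(\Gamma)}\lesssim N^{\frac1{p+1}}+N^{2/3-7/16}+\sqrt N\sigma^\alpha Z\lesssim N^{1/2-c_0}Z
$$
for a small $c_0>0$. By (3.18) and (3.20), $\|V\psi_2\|_2\lesssim\|J_2\|_{L^2(\Gamma)}$. So these contributions to $k$ satisfy (3.8). Also,
$$\|\psi_2\|_\infty\lesssim\delta\|J_2\|_\infty\lesssim\sqrt N.$$

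*The term $J_1$.* A cancellation is needed here. Put $\phi=\frac14B_0''(u)\xi_+^2$. From the definitions, $(\xi_+)^-=-e^{\kappa\varepsilon}\xi_-$, and hence
$$\phi^-=\tfrac14e^{2\kappa\varepsilon}B_0''(u^-)\xi_-^2.$$
Expand $B(u_\pm)$ around $u$. Since $B_0'''$ is bounded, $g'$ is Lipschitz, and $\varepsilon\|u\|_\infty\lesssim1$, we obtain
$$
J_1=\frac{\phi-\phi^-}\varepsilon+\mathcal R_2,\qquad|\mathcal R_2|\lesssim\frac1\varepsilon\sum_\pm(1+|\xi_\pm|)\,\xi_\pm^2 .
$$
By (3.11) and (3.19),
$$
\|\phi\|_1\lesssim N^{1/3-7/8}=N^{-13/24},\qquad\delta\|\mathcal R_2\|_1\lesssim N^{-2/3+3/32}\le N^{-13/24}.\tag{3.21}
$$

Since $G(\phi^-)=e^{2\varepsilon}(G\phi)^-$, (3.10) and (3.18) give $\|G(\phi-\phi^-)\|_1\lesssim\varepsilon\|\phi\|_1$. Consequently,
$$
\|\psi_1\|_1\lesssim\|\mathcal KJ_1\|_1\lesssim\|\phi\|_1+\delta\|\mathcal R_2\|_1\lesssim N^{-13/24}.
$$
Next, for $X\in\Gamma$, a change of variables gives
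$$
\rho_\delta*(\phi-\phi^-)(X)=\int_\Gamma\big[\rho_\delta(X-X')-e^{2\varepsilon}\rho_\delta(X-e^\varepsilon X')\big]\phi(X')\,dX'.
$$
The bracket is $O(\varepsilon\delta^{-3})$ and vanishes unless $|X-X'|\lesssim\delta$. By Young's inequality in $x$,
$$\|\rho_\delta*(\phi-\phi^-)\|_2\lesssim\varepsilon\delta^{-3/2}\|\phi\|_1.$$
The same inequality gives $\|\rho_\delta*f\|_2\lesssim\delta^{-1/2}\|f\|_1$ for any $f$. Therefore
$$
\|\rho_\delta*(J_1-V\psi_1)\|_2\lesssim\delta^{-3/2}N^{-13/24}=N^{11/24}.
$$
This completes (3.8), with $c_0\le1/24$.

Finally, the kernel of $G$ is bounded, so
$$\|\psi_1\|_\infty\lesssim\|J_1\|_1\lesssim\varepsilon^{-1}N^{-13/24}\le\sqrt N.$$
Now (3.9) follows from (3.11), (3.17) and (3.19).

**Step 4: estimates under (H.2).** Put $\Lambda=N^\vartheta=\delta^{-1/2}$. Since $6(p-1)\le p+1$, the functions $V$, $\langle u\rangle^{p-1}$ and $\langle u_\pm\rangle^{p-1}$ have $\|\cdot\|_6$ norm $O(\Lambda)$.

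By (3.13),
$$\xi_\pm=(w_\pm-w)+(z_\pm-z)-n_\pm,\qquad n_\pm=G\big(e^{\pm p\kappa\varepsilon}B(u^\pm)-B(u)\big).$$
From (3.11) and (3.12), $\|n_\pm\|_2\lesssim\varepsilon^\alpha$. From (3.14), (3.18) and Sobolev's inequality, $\|n_\pm\|_6\lesssim\Lambda\|\xi_\pm\|_3+\varepsilon$. Interpolating,
$$
\|\xi_\pm\|_3\lesssim\varepsilon^\alpha+\varepsilon^{\alpha/2}(\Lambda\|\xi_\pm\|_3+\varepsilon)^{1/2},\qquad\text{so}\qquad\|\xi_\pm\|_3\lesssim\Lambda\varepsilon^\alpha .
$$
Since $p<3/2$, the function $B'$ is globally $\frac12$-Hölder. Thus $|\mathcal R_1|\lesssim\varepsilon^{-1}\sum_\pm|\xi_\pm|^{3/2}$. Using also $\|\pi\|_3\lesssim Z$, we get
$$
\|J\|_2\lesssim\Lambda^{3/2}\varepsilon^{\alpha/2}\sqrt N+\Lambda Z .
$$

Interpolating (3.18) with the Sobolev bound in $L^6$ gives
$$\|\mathcal Kf(t)\|_{L^3}\lesssim\Lambda^{-1}\int_0^t\|f(s)\|_{L^2}\,ds.$$
By Gronwall's lemma, $\|\psi\|_3\lesssim\Lambda^{-1}\|J\|_2$, and hence $\|J-V\psi\|_2\lesssim\|J\|_2$. Convolution with $\rho_\delta$ maps space-time $L^2$ to $\mathbb H$ with norm $O(\delta^{-(3-\beta)/2})$. Therefore
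$$
\|k\|_{\mathbb H}\lesssim\Lambda^{3-\beta}\|J\|_2\lesssim(\Lambda^{9-2\beta}\varepsilon^\alpha)^{1/2}\sqrt N+\Lambda^{4-\beta}Z .
$$
Since $\varepsilon^\alpha=N^{-\alpha/(2-2\alpha)}$, conditions (2.1) and (3.6) give (3.8). They also give $\Lambda\varepsilon^\alpha\le1$. So $\|\psi\|_3\lesssim\sqrt N$, and (3.9) follows from (3.17). ∎

### 3.4. The proof of Theorem 2.2

Write $\mu=\mathbb P_\nu$. Equip $\mathcal C(D)$ with $\|\cdot\|_{q,D}$, where either $q=2$, or $q=\infty$ and (H.1) holds.

**Step 1: functions of small mean.** We show that there is $m_0>0$ with the following property. If $f:\mathcal C(D)\to[0,1]$ is Lipschitz, $m:=\int f\,d\mu\in(0,m_0]$, and $\mu(f=1)\ge m/2$, then
$$
\int|\nabla f|\,d\mu\gtrsim m\,\big(\log(1/m)\big)^{1/q}.\tag{3.22}
$$

Take $N=\log(1/m)$, and put
$$
\chi(z)=\min\{1,(3-|z|_N)_+\},\qquad\Xi(z)=\chi(z)f(\Phi(z))+m^2 .
$$
By Lemma 3.1, $\Xi$ is Lipschitz on $\mathbb B$. By (3.7), $m\le\mathbb E\Xi\le2m$. The probability measure $\mathbb Q=\Xi\,\mathbb P/\mathbb E\Xi$ is equivalent to $\mathbb P$, and
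$$
\frac{d\mathbb Q}{d\mathbb P}\le2e^N,\qquad\mathbb Q(z\text{ is not good})\le2m^3,\qquad\mathbb Q(\Xi\ge1)\ge\frac15 .
$$

Martingale representation and Girsanov's theorem provide a predictable process $h$, the drift of Föllmer [13], such that $\widetilde F=F-\int h\,dt$ is a cylindrical Wiener process under $\mathbb Q$ and
$$
\log\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_t}=\int_0^t\langle h,d\widetilde F\rangle+\frac12\int_0^t\|h\|_{\mathcal H}^2\,ds.\tag{3.23}
$$
In particular, $\mathbb E^{\mathbb Q}\|h\|_{\mathbb H}^2=2\mathbf H(\mathbb Q|\mathbb P)\le4N$.

Let $\tau$ be the first time at which $\int_0^t\|h\|_{\mathcal H}^2ds=4N$. Put $\bar h=h\mathbf 1_{[0,\tau]}$ and $I=\int\langle\bar h,d\widetilde F\rangle$. The exponential martingale inequality gives $\mathbb Q(|I|\ge N/3)\le2e^{-N/72}$.

If $\tau<\infty$, then (3.23) gives $I\le\log2-N$. If $|I|<N/3$ and $\Xi\ge1$, then $\tau=\infty$ and $I+\frac12\|\bar h\|_{\mathbb H}^2\ge N-\log2$, so $\|\bar h\|_{\mathbb H}^2\ge N$. Thus, for large $N$,
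$$
\mathbb Q(\tau<\infty)\le2e^{-N/72},\qquad\mathbb E^{\mathbb Q}\|\bar h\|_{\mathbb H}^2\ge N/6.
$$

Let $k$ be given by Proposition 3.4. Let $\bar k$ equal $k$ until $\int_0^t\|k\|_{\mathcal H}^2ds$ reaches $N^2$, and let it vanish afterwards. If $z$ is good, then (3.8) and $Z\lesssim\sqrt N$ show that $\bar k=k$. On $\{\tau=\infty\}$ we have $Z=1+\|z-Gh\|_{\mathbb B}$. The field $z-Gh$ has the same law under $\mathbb Q$ as $z$ has under $\mathbb P$. Hence
$$
\mathbb E^{\mathbb Q}\|\bar k\|_{\mathbb H}^2\lesssim N^{1-2c_0}+N^2(m^3+e^{-N/72})=o(N).
$$
With $j=a\bar h+\bar k$, the Cauchy–Schwarz inequality now gives
$$
\mathbb E\Big[\Xi\int\langle j,dF\rangle\Big]=\mathbb E\Xi\cdot\mathbb E^{\mathbb Q}\langle j,h\rangle_{\mathbb H}\ge m\Big(\frac{aN}6-o(N)\Big).\tag{3.24}
$$

We bound the same quantity from above by Lemma 3.3, with $\zeta=\mathcal Az+Gj$. Where $\chi>0$, (3.9) gives $\|\Phi'(z)\zeta\|_{q,D}\lesssim N^{1-1/q}$. The cutoff $\chi$ is constant on $\{|z|_N<2\}$. Therefore
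$$
\begin{aligned}
\mathbb E\Big[\Xi\int\langle j,dF\rangle\Big]
&\lesssim N^{1-1/q}\int|\nabla f|\,d\mu+\mathbb E\big[\|\zeta\|_{\mathbb B}\mathbf 1_{\{|z|_N\ge2\}}\big]\\
&\lesssim N^{1-1/q}\int|\nabla f|\,d\mu+(\varepsilon^{-1}+N)m^2 .
\end{aligned}
$$
The last term is $o(m)$. Comparison with (3.24) proves (3.22).

**Step 2: sets.** Now let $A$ and $m$ be as in the theorem. We may assume $\mu^+(A)<\infty$, so that $\mu(\bar A)=\mu(A)$. Put
$$f_r=\big(1-\operatorname{dist}(\cdot,A^r)/r\big)_+.$$
This function equals $1$ on $A^r$ and $0$ outside $A^{2r}$, and $|\nabla f_r|\le r^{-1}\mathbf 1_{A^{3r}\setminus A}$. Hence
$$\liminf_{r\downarrow0}\int|\nabla f_r|\,d\mu\le3\mu^+(A).$$
If $m<m_0/2$, apply (3.22) to $f_r$ or to $1-f_r$, and let $r\downarrow0$.

If $m\ge m_0/2$, we use the rotation argument of Maurey and Pisier [24]. Let $z'$ be an independent copy of $z$. Each field $z\cos s+z'\sin s$ has the law of $z$. On the event $\|z\|_\infty,\|z'\|_\infty\le n$, integrate along this curve for $0\le s\le\pi/2$. Since $\Phi$ is Lipschitz on bounded sets,
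$$
\mathbb E|f_r(\Phi(z))-f_r(\Phi(z'))|\le C_n\int|\nabla f_r|\,d\mu+2\,\mathbb P(\|z\|_\infty>n).
$$
The left side tends to $2m(1-m)\ge m_0/2$. Choose $n$ so that the last term is at most $m_0/4$. Then $\mu^+(A)\ge m_0/(12C_n)$, which completes the proof. ∎

### 3.5. The proof of Theorem 2.1

Theorem 2.2 gives (3.3) for the norms in question. By Lemma 3.2, it remains to check (3.4). Write $A^{r,2}$ for neighbourhoods in the norm $\|\cdot\|_{2,D}$.

Let $\mu(A)>0$. The function $r\mapsto\sqrt{\log(1/\mu(A^{r,2}))}$ is nonincreasing. By Theorem 2.2(a), its upper right derivative is at most $-c_1<0$ as long as $\mu(A^{r,2})\le1/2$. So, for every $r>0$,
$$
\mu(A^{r,2})>\frac12\qquad\text{or}\qquad\sqrt{\log\frac1{\mu(A^{r,2})}}\le\sqrt{\log\frac1{\mu(A)}}-c_1r.\tag{3.25}
$$
Taking $r=\sqrt s/c_1$ gives (3.4) for $\|\cdot\|_{2,D}$. Both (3.3) and (3.4) pass to the completion of $\mathcal C(D)$, by intersecting sets with $\mathcal C(D)$. This proves $\mathbf T_2$ for that norm.

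Now assume (H.1). For $n\ge1$, let $\Sigma_n$ be the set of $u\in\mathcal C(D)$ such that
$$
|u(t,x)-u(t,x')|\le C_1\big(1+\sqrt{n|x-x'|}\big)\qquad\text{for all }t,x,x'.
$$
By (3.2) and (3.7), we can fix $C_1$ so that $\mu(\Sigma_n)\ge1-e^{-n}$ for every $n\ge1$.

It suffices to consider $0<\mu(A)<1/4$. Put $n=\log(2/\mu(A))$. We may assume $1\le s\le n$, because the right side of (3.4) is constant for $s\ge n$. The set $A_1=A\cap\Sigma_n$ has measure at least $e^{-n}$.

Take $r=(s+2)/(c_1\sqrt n)$ and apply (3.25) to $A_1$. In the second alternative $c_1r\le\sqrt n$, so $(\sqrt n-c_1r)^2\le n-s-2$. In either case,
$$\mu(A_1^{r,2})\ge\min\{1/2,\ e^{s+2-n}\}.$$
Removing the complement of $\Sigma_n$ costs at most $e^{-n}<1/8$. Therefore
$$
\mu(A_1^{r,2}\cap\Sigma_n)\ge\min\{1/4,\ e^s\mu(A)\}.\tag{3.26}
$$

Let $u'$ belong to the set in (3.26), and choose $u\in A_1$ with $\|u-u'\|_{2,D}<r$. Every $x\in[-R,R]$ lies in a subinterval of length $\ell=Rs/n$. Averaging over this subinterval, and using $u,u'\in\Sigma_n$, we obtain
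$$
\|u-u'\|_{\infty,D}\le\frac r{\sqrt\ell}+2C_1\big(1+\sqrt{n\ell}\big)\lesssim\sqrt s .
$$
So the set in (3.26) lies within uniform distance $C\sqrt s$ of $A$. This is (3.4) for the uniform norm, and the theorem follows. ∎

## References

[1] L. Ambrosio, N. Gigli, G. Savaré, Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below, *Invent. Math.* 195 (2014).

[2] I. Bailleul, M. Hoshino, R. Takano, Transportation cost inequalities for singular SPDEs, arXiv:2511.19216.

[3] J.-M. Bismut, Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions, *Z. Wahrsch. Verw. Gebiete* 56 (1981).

[4] S. Bobkov, C. Houdré, Isoperimetric constants for product probability measures, *Ann. Probab.* 25 (1997).

[5] S. Bobkov, B. Zegarlinski, Entropy bounds and isoperimetry, *Mem. Amer. Math. Soc.* 176 (2005).

[6] C. Borell, The Brunn–Minkowski inequality in Gauss space, *Invent. Math.* 30 (1975).

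[7] N. Burq, N. Tzvetkov, Probabilistic well-posedness for the cubic wave equation, *J. Eur. Math. Soc.* 16 (2014).

[8] P. Cattiaux, A. Guillin, On quadratic transportation cost inequalities, *J. Math. Pures Appl.* 86 (2006).

[9] P.-L. Chow, Stochastic wave equations with polynomial nonlinearity, *Ann. Appl. Probab.* 12 (2002).

[10] R. Dalang, Extending the martingale measure stochastic integral with applications to spatially homogeneous s.p.d.e.'s, *Electron. J. Probab.* 4 (1999).

[11] H. Djellout, A. Guillin, L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, *Ann. Probab.* 32 (2004).

[12] B. Driver, A Cameron–Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold, *J. Funct. Anal.* 110 (1992).

[13] H. Föllmer, An entropy approach to the time reversal of diffusion processes, *Lecture Notes in Control and Inform. Sci.* 69, Springer, 1985.

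[14] I. Gasteratos, A. Jacquier, Transportation-cost inequalities for non-linear Gaussian functionals, arXiv:2310.05750.

[15] P. Greene, L. Kofman, A. Linde, A. Starobinsky, Structure of resonance in preheating after inflation, *Phys. Rev. D* 56 (1997).

[16] M. Hairer, J. Mattingly, Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing, *Ann. of Math.* 164 (2006).

[17] D. Khoshnevisan, A. Sarantsev, Talagrand concentration inequalities for stochastic partial differential equations, *Stoch. PDE Anal. Comput.* 7 (2019).

[18] M. Ledoux, *The Concentration of Measure Phenomenon*, Amer. Math. Soc., 2001.

[19] R. Li, X. Wang, Talagrand's transportation inequality for SPDEs with locally monotone drifts, arXiv:2303.06533.

[20] Y. Li, S. Shang, T. Zhang, Transportation cost inequalities for stochastic reaction diffusion equations on the whole line $\mathbb R$, arXiv:2305.19739.

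[21] Y. Li, X. Wang, Transportation cost-information inequality for stochastic wave equation, arXiv:1811.06385.

[22] Y. Liu, The Poincaré inequality and quadratic transportation-variance inequalities, arXiv:1902.04196.

[23] A. Millet, M. Sanz-Solé, Global solutions to stochastic wave equations with superlinear coefficients, arXiv:1911.03148.

[24] G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* 1206, Springer, 1986.

[25] S. Riedel, Transportation-cost inequalities for diffusions driven by Gaussian processes, *Electron. J. Probab.* 22 (2017).

[26] S. Shang, T. Zhang, Talagrand concentration inequalities for stochastic heat-type equations under uniform distance, *Electron. J. Probab.* 24 (2019).

[27] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965).

[28] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).

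[29] J. Walsh, An introduction to stochastic partial differential equations, *Lecture Notes in Math.* 1180, Springer, 1986.

[30] L. Wu, Z. Zhang, Talagrand's $T_2$-transportation inequality and log-Sobolev inequality for dissipative SPDEs and applications to reaction-diffusion equations, *Chinese Ann. Math. Ser. B* 27 (2006).
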